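\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label={(\arabic*)}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\uD}{\underline{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
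\numberwithin{theorem}{section}

\begin{document}

\title{Goal-based portfolio selection with small fixed costs:\\ the square-root law and the limit of optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor funds several goals at different deadlines by holding cash and one Black--Scholes stock with positive excess return. Borrowing and short sales are excluded, and every trade costs a fee $c$. We prove that the loss caused by the fee is $A\sqrt c+o(\sqrt c)$ and identify $A$. The reward for each goal may be kinked, non-concave or discontinuous. It need only be nondecreasing, right-continuous, bounded by a multiple of the funding, and constant beyond the target. For the shortfall objective, we also determine the limit of the exactly optimal strategy, away from the deadlines, zero wealth and full funding. Its target portfolios converge to the frictionless one, as conjectured by Bayraktar, Han and Zhang. Where the borrowing constraint is slack and the frictionless cash holding has nonzero volatility, it asymptotically follows an explicit band with width of order $c^{1/4}$. In particular, the V-shaped strategy before the deadline of a sufficiently important goal survives small fees.
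\end{abstract}

\section{Introduction}

Households save for particular purposes, each with a price and a date. Goal-based portfolio selection takes these prices and dates as its primitives. The resulting objective is not a smooth utility function. It has a kink at each target if partial funding is valued, and a jump if it is not.

\cite{browne1999} maximized the probability of reaching one goal by a deadline. Competing goals were studied by \cite{das2022} and, in continuous time, by \cite{capponi2024}. More recent formulations include \cite{campbell2026} and \cite{liang2026}. The strategy found by \cite{capponi2024} is $V$-shaped: shortly before a deadline, the stock proportion dips sharply near the wealth that just pays for the goal. Such a strategy calls for heavy rebalancing, although it is meant for retail investors, who are the most exposed to fixed fees.

For smooth preferences, a fee $c$ is expected to produce a no-trade band with width of order $c^{1/4}$ and a loss of order $c^{1/2}$ \citep{atkinson1995,korn1998}. \cite{altarovici2015} proved the expansion of the value for constant relative risk aversion on an infinite horizon, using the homogenization method of \cite{soner2013}. They showed that a band strategy is optimal at leading order, and they derived the band formally for general utilities. Lower bounds for tracking an exogenous target are due to \cite{cai2017}. \cite{basei2019} found the asymptotics of the exact continuation region in an explicitly solvable impulse control problem. For non-concave utilities, \cite{dai2022} and \cite{qian2023} gave viscosity characterizations under portfolio bounds and under proportional costs, respectively.

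\cite{bhz2025} introduced fixed costs into the goal-based model and asked whether the $V$ shape survives them. They characterized the value function and constructed an optimal strategy. In their Section 8.1 they conjectured that, for small fees, the optimal exposure and the continuation region lie close to the frictionless proportion. Their computations show why this is not obvious: the trading regions have several components, and the $V$ shape can disappear.

We consider their market with a constant fee, a nonnegative interest rate and a positive excess return. The results are as follows.
\begin{enumerate}
\item For any number of goals, and any rewards that are nondecreasing, right-continuous, linearly bounded and constant beyond the target, the loss is $A\sqrt c+o(\sqrt c)$. The coefficient $A$ is given by the frictionless solution (Theorem \ref{thm:value}). No regularity of that solution is assumed. All-or-nothing goals are included.
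\item For the shortfall objective of \cite{bhz2025}, the targets of the exactly optimal strategy converge to the frictionless portfolio. The convergence is uniform away from the deadlines, zero wealth and full funding. Where the borrowing constraint is slack and the frictionless cash holding has nonzero volatility, we compute the value of waiting up to $o(c)$. This identifies the band and the limit law of the time to the next trade (Theorem \ref{thm:strategy}).
\item For the same objective, the $V$ shape persists under small fees if the expiring goal outweighs the later ones in an explicit sense (Corollary \ref{cor:V}).
\end{enumerate}
The second result proves the conjecture about the optimal exposure. For the continuation region, it shows that waiting at a fixed distance from the frictionless proportion gains only $o(c)$. It does not show that the gain is zero, so parts of the continuation region with negligible value may remain there.

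Two difficulties separate this problem from the smooth theory.
\begin{enumerate}
\item The frictionless solution is not explicit, and its derivatives blow up at the deadlines. Corrector estimates are therefore not uniform; see \cite{possamai2017} for this issue under proportional costs. We show that $N$ trades achieve the frictionless value up to $O(1/N)$, uniformly over monotone payoffs with given growth and saturation bounds (Theorem \ref{thm:N}). The proof reads the frictionless strategy at a random clock, which removes the second derivative from the tracking error. For comparison, \cite{jakobsen2019} obtain the rate $N^{-1/4}$ for general control problems with Lipschitz data and deterministic grids.
\item An expansion with error $o(\sqrt c)$ does not determine the optimal strategy, since trading decisions depend on differences of order $c$. We close this gap by coupling the optimal investor with a competitor. To our knowledge, this step has not been carried out before for a portfolio problem with fixed costs that admits no reduction of dimension.
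\end{enumerate}

Section \ref{sec:form} describes the model. Section \ref{sec:law} solves the frictionless problem and states the first main result, Theorem \ref{thm:value}, which is proved in Sections \ref{sec:N} and \ref{sec:exp}. Section \ref{sec:strategy} contains the second main result, Theorem \ref{thm:strategy}. Section \ref{sec:V} treats the $V$ shape. The technical proofs are collected in the Appendix.

\section{Formulation}\label{sec:form}

There are $K$ goals with deadlines $0=T_0<T_1<\dots<T_K$. All amounts are discounted at the interest rate $r\ge0$. Cash is therefore constant, and the stock follows
\[
dS_t=S_t(\mu\,dt+\sigma\,dW_t),
\]
where $\mu>0$ is the excess return, $\sigma>0$, and $W$ is a Brownian motion that generates the filtration. Set $\vartheta:=\mu/\sigma$. The discounted fee at time $t$ is $c_t:=ce^{-rt}$.

A position $x=(x_0,x_1)\in[0,\infty)^2$ lists the amounts in cash and in stock. We always write $z:=x_0+x_1$ for its total wealth and $q:=x_1/z$ for its stock proportion, and likewise $z',q'$ for a position $x'$. The corresponding processes are $X_s=(X_0(s),X_1(s))$, $Z_s$ and $q_s$. A trade at a stopping time $t$ replaces $x$ by any position in $[0,\infty)^2$ with total wealth $z-c_t$. At $T_k$, the investor withdraws an amount $\theta_k$ from her cash and receives the reward $f_k(\theta_k)$. The following assumption holds throughout.

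\begin{assumption}\label{ass}
Each $f_k$ is nondecreasing and right-continuous, and $0\le f_k(\theta)\le L\theta$ for a constant $L$. There is a target $G_k>0$ such that $f_k<f_k(G_k)$ on $[0,G_k)$ and $f_k=f_k(G_k)$ on $[G_k,\infty)$.
\end{assumption}

For $t\in[T_{k-1},T_k]$, with goals $k,\dots,K$ active, the value function is
\[
V^c_k(t,x):=\sup\E\Big[\sum_{i=k}^Kf_i(\theta_i)\Big],
\]
where the supremum runs over all trades and withdrawals starting from $x$ at time $t$. It is nondecreasing in $x_0$, because extra cash can be left idle. All-or-nothing goals correspond to $f_k(\theta)=w_k\one_{\{\theta\ge G_k\}}$. We call $f_k(\theta)=w_k\min\{\theta,G_k\}$, with $w_k>0$, the \emph{shortfall case}. In that case, $\sum_{i\ge k}w_iG_i-V^c_k$ is the value function of \cite{bhz2025} for a constant fee, written in discounted units.

The frictionless value functions are defined backward from $v_{K+1}:=0$ by
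\begin{equation}\label{eq:U}
U_k(z):=\max_{0\le z'\le z}\big[f_k(z-z')+v_{k+1}(T_k,z')\big],\qquad v_k(t,z):=\sup_q\E[U_k(Z_{T_k})].
\end{equation}
Here $dZ_s=q_sZ_s\,dS_s/S_s$, $Z_t=z$, and $q$ is progressively measurable with values in $[0,1]$. Let $\Theta_k(z)$ be the set of maximizers $z'$ in \eqref{eq:U}. The loss caused by the fee is
\[
D^c_k(t,x):=v_k(t,z)-V^c_k(t,x)\ge0,
\]
with $V^c_{K+1}:=0$. The wealth $H_k:=\sum_{i\ge k}G_i$ funds all remaining goals, so the relevant domain is
\[
\cO_k:=[T_{k-1},T_k)\times(0,H_k).
\]

\section{The square-root law}\label{sec:law}

For $q\in[0,1]$, define the generator
\[
\cL^q\phi:=\phi_t+\mu qz\phi_z+\tfrac12\sigma^2q^2z^2\phi_{zz}.
\]
The index $k$ is omitted when no confusion can arise.

\begin{proposition}\label{prop:fric}
For each $k$, the maximum in \eqref{eq:U} is attained, and $v=v_k$ has the following properties:
\begin{enumerate}
\item It is continuous for $t<T_k$, and Lipschitz in $z$ with constant $C(T_k-t)^{-1/2}$.
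\item On $\cO_k$, the functions $v$, $v_z$ and
\[
m:=-\frac{2v_t}{\mu zv_z}
\]
are positive and of class $C^{1,2}$. They are smooth where $m<1$. With $p:=\min\{m,1\}$ and $\Gamma:=\mu zv_z/p$,
\begin{equation}\label{eq:g}
g(t,x):=-\cL^qv(t,z)=\tfrac12\Gamma\big[(q-p)^2+(m-1)^+(1-q^2)\big].
\end{equation}
\item The wealth $Z^*$ generated by the feedback proportion $p$ from $(t,z)\in\cO_k$ stays in $(0,H_k)$ before $T_k$ and is optimal. The process $v_z(s,Z^*_s)$ is a supermartingale.
\item For each $t<T_k$, we have $m(t,z)\to0$ as $z\uparrow H_k$.
\end{enumerate}
\end{proposition}

Where $m<1$, the stock holding $zm$ is a multiple of the risk tolerance and solves Black's equation \citep{kallblad2017}. The function $m$ extends this structure to the region where the constraint binds, even where $v$ is convex.

On $\cO_k$, define
\begin{equation}\label{eq:coef}
\lambda:=e^{-rt}v_z,\qquad \alpha:=\sigma m(1-m-zm_z),\qquad \delta:=\Big(\frac{12\lambda\alpha^2}{\Gamma}\Big)^{1/4},\qquad a:=\frac{\Gamma\delta^2}{6}\one_{\{m<1\}}.
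\end{equation}
Where $m<1$, the frictionless cash holding has volatility $z\alpha$, and $c^{1/4}\delta$ is the half-width derived formally by \cite{altarovici2015}. The rate $a$ is positive exactly on the relatively open set
\[
\cN_k:=\{(t,z)\in\cO_k: m<1,\ \alpha\ne0\}.
\]
Starting from $A_{K+1}:=0$, set
\begin{equation}\label{eq:A}
B_k(z):=\min_{z'\in\Theta_k(z)}A_{k+1}(T_k,z'),\qquad A_k(t,z):=\E\Big[\int_t^{T_k}a(s,Z^*_s)\,ds+B_k(Z^*_{T_k})\Big]
\end{equation}
for $(t,z)\in\cO_k$, and $A_k(t,z):=0$ for $z\notin(0,H_k)$. The minimum appears because the fee breaks ties between frictionless funding decisions.

The first main result gives the loss at leading order.

\begin{theorem}\label{thm:value}
Suppose that Assumption \ref{ass} holds, and let $k\in\{1,\dots,K\}$.
\begin{enumerate}
\item There is a constant $C$, depending only on $\mu$, $\sigma$, $L$, $H_1$ and the deadlines, such that $D^c_k(t,x)\le C\sqrt c$ for all $x$ and all $t\in[T_{k-1},T_k-c^{1/3}]$.
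\item The function $A_k$ is well defined. It is bounded, continuous and strictly positive on $\cO_k$. As $c\to0$,
\[
V^c_k(t,x)=v_k(t,z)-\sqrt c\,A_k(t,z)+o(\sqrt c),
\]
uniformly for $q\in[0,1]$ and $(t,z)$ in compact subsets of $\cO_k$.
\end{enumerate}
\end{theorem}

The proof has three parts:
\begin{enumerate}
\item Section \ref{sec:N} gives a bound that requires no smoothness of the payoff. It controls the loss incurred near the boundary of $\cO_k$.
\item Section \ref{sec:exp} computes the loss incurred inside compact subsets of $\cO_k$.
\item A backward induction, also in Section \ref{sec:exp}, carries the expansion across the deadlines.
\end{enumerate}

\section{Strategies with finitely many trades}\label{sec:N}

Let $\cU(L,H)$ be the class of nondecreasing functions $U$ on $[0,\infty)$ that satisfy $0\le U(z)\le Lz$ and are constant on $[H,\infty)$.

\begin{theorem}\label{thm:N}
There is a constant $C_*=C_*(\mu,\sigma,T,L,H)$ with the following property. Let $U\in\cU(L,H)$, and let $v$ be the frictionless value of the payoff $U(Z_T)$. For all $t\in[0,T)$, $z\ge0$ and $N\ge1$, there is a self-financing strategy without fees or short positions that starts from the cash amount $z$, trades at most $N$ times, ends in cash, and satisfies
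\[
\E\big[U(Z_T+C_*N^{-2})\big]\ge v(t,z)-\frac{C_*\sqrt{T-t}}{N}-\frac{C_*}{N^2}.
\]
\end{theorem}

Two observations drive the proof. First, the frictionless equation is invariant under shifts of time and of log-wealth. As a result, $m$ is a martingale under a suitable measure, and $p=\min\{m,1\}$ cannot oscillate much, whatever the payoff. Second, an investor who holds $q$ instead of $p$ has the volatility of a frictionless investor whose clock runs at speed $(q/p)^2$. She can keep this clock slightly ahead of calendar time by alternating between small overexposure and small underexposure. The first-order errors then cancel.

To apply the theorem, define the value of arriving at $T_k$ in cash:
\[
U^c_k(z):=\sup_{0\le z'\le z}\big[f_k(z-z')+V^c_{k+1}(T_k,(z',0))\big].
\]
Both $U_k$ and $U^c_k$ belong to $\cU(Le^{\mu T_K},H_k)$, and
\begin{equation}\label{eq:Uc}
0\le U_k(z)-U^c_k(z)\le D^c_{k+1}(T_k,(z',0))\quad\text{for every }z'\in\Theta_k(z).
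\end{equation}
Put $b^c_k(t,z):=\E[(U_k-U^c_k)(Z^*_{T_k})]$, where $Z^*$ is constant if $z\notin(0,H_k)$.

\begin{lemma}\label{lem:reserve}
Let $N\ge1$ and $\hat z:=(z-(N+2)c-C_*N^{-2})^+$. Then
\[
D^c_k(t,x)\le v_k(t,z)-v_k(t,\hat z)+b^c_k(t,\hat z)+\frac{C_*\sqrt{T_k-t}}{N}+\frac{C_*}{N^2}.
\]
\end{lemma}
\begin{proof}
We may assume $\hat z>0$. The investor converts $x$ to cash, invests $\hat z$ as in Theorem \ref{thm:N} for the payoff $U^c_k$, and pays the fees from the remainder. At $T_k$ she holds at least $Z_{T_k}+C_*N^{-2}+c$ in cash. She rounds this amount down to a multiple of $c$ and continues almost optimally. Only countably many continuations are needed, so no measurable selection is involved. Finally, the frictionless value of $U^c_k$ is at least $\E[U^c_k(Z^*_{T_k})]=v_k(t,\hat z)-b^c_k(t,\hat z)$.
\end{proof}

\section{Expansion of the value function}\label{sec:exp}

Fix $k$ and write $\eps:=c^{1/4}$. Let $\cK\subset\cO_k$ be a compact rectangle. In the lemmas of this section, $\tau$ is any stopping time that does not exceed the exit times from $\cK$ of the processes involved. Constants may depend on $\cK$, and $c$ is small. Simultaneous trades are executed one at a time, and a process may be stopped between them.

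For a strategy started at $(t,x)$, let $\nu_s$ be the number of trades up to time $s$. Define its cost by
\[
\Pi_s:=\int_t^sg(u,X_u)\,du+\sum_{\text{trades at }u\le s}\big[v(u,Z_{u-})-v(u,Z_{u-}-c_u)\big].
\]
By It\^o's formula, $v(s,Z_s)+\Pi_s$ is a martingale up to $\tau$. Each trade adds $c\lambda+O(c^2)$ to $\Pi$. Together with \eqref{eq:g}, this gives
\begin{equation}\label{eq:coercive}
\E\int_t^\tau(q_s-p(s,Z_s))^2ds+c\,\E[\nu_\tau]\le C\,\E[\Pi_\tau],\qquad \E[\Pi_\tau]\le\sup v.
\end{equation}

\begin{lemma}\label{lem:stab}
Two strategies started at time $t$ and driven by the same Brownian motion satisfy
\[
\E\sup_{s\le\tau}|Z_s-Z'_s|\le C|z-z'|+C\,\E[\Pi_\tau+\Pi'_\tau]^{1/2}.
\]
The same holds with $Z'=Z^*$ and $\Pi'=0$.
\end{lemma}

Given $\eta\in(0,1]$, choose a smooth positive function $\hat\delta$ with $\delta^2\le\hat\delta^2\le\delta^2+\eta$ near $\cK$. The \emph{band strategy} trades at the initial time, whenever $|q-p|$ reaches $\eps\hat\delta$, and whenever $m\ge1$ and $q<1$. Each trade sets $q$ equal to the value of $p$ just before the trade.

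\begin{lemma}\label{lem:band}
The band strategy satisfies $\E[\Pi_\tau]\le C(c+\sqrt c\,\E[\tau-t])$, where $C$ may depend on $\hat\delta$. Moreover,
\[
\E[\Pi_\tau]\le\sqrt c\;\E\int_t^\tau(a+\eta\Gamma)(s,Z_s)\,ds+O(c^{3/4}).
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\chi:\cO_k\to[0,1]$ be smooth, with compact support in $\cN_k$. Then, uniformly over all strategies,
\[
\E[\Pi_\tau]\ge\sqrt c\;\E\int_t^\tau(\chi a)(s,Z_s)\,ds-O(c^{3/4}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:value}]
We use backward induction and assume both claims for $k+1$. For $k=K$, we use $D^c_{K+1}=A_{K+1}=0$ instead.

{\bf Step 1}. We prove part (1). As $D^c_k$ is bounded, it suffices to consider $c\le\min_i(T_i-T_{i-1})^3$. By \eqref{eq:Uc}, we have $U_k-U^c_k\le C\sqrt c$. Let $\ell:=T_k-t\ge c^{1/3}$, and take $N=\lceil\sqrt{\ell/c}\,\rceil$ in Lemma \ref{lem:reserve}. Proposition \ref{prop:fric} (1) gives
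\[
D^c_k(t,x)\le C\ell^{-1/2}\big(\sqrt{c\ell}+c/\ell\big)+C\sqrt c+Cc/\ell\le C\sqrt c.
\]

{\bf Step 2}. The function $A_{k+1}(T_k,\cdot)$ is lower semicontinuous and $\Theta_k(z)$ is compact, so the minimum in \eqref{eq:A} is attained. The function $B_k$ is lower semicontinuous at every continuity point of $U_k$, and hence Borel. A cash position $z'\notin(0,H_{k+1})$ incurs no loss. Therefore \eqref{eq:Uc} implies
\begin{equation}\label{eq:B}
\limsup_{c\to0}c^{-1/2}(U_k-U^c_k)\le B_k\quad\text{pointwise}.
\end{equation}

Now let $c\to0$ and $(t_c,z_c)\to(t,z)\in\cO_k$, with arbitrary positions $x_c$ of total wealth $z_c$. Let $Z^*$ start from $(t,z)$. Take a rectangle $\cK$ with final time $t_1>t$, and let $\tau$ be the exit time of $Z$. If $\E[\Pi_\tau]\to0$, then Lemma \ref{lem:stab}, applied in a larger rectangle, shows that
\begin{equation}\label{eq:conv}
Z-Z^*\to0\quad\text{in probability, uniformly up to }\tau.
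\end{equation}

{\bf Step 3}. We bound the loss from above. Follow the band strategy until $\tau$. Then convert to cash, round to a grid of mesh $c$ in time and wealth that contains the time $t_1$, and continue almost optimally. The conversion and rounding change $v$ by $O(c)$.

If $\tau<t_1$, the remaining loss is at most $C\sqrt c$ by Step 1, with $C$ independent of $\cK$. If $\tau=t_1$, put $\ell:=T_k-t_1$ and take $N=\lceil\ell^{1/4}/\sqrt c\,\rceil$ in Lemma \ref{lem:reserve}. The remaining loss is then at most
\[
\sqrt c\,\big[\ell^{1/4}\big(v_z(t_1,Z_{t_1})+C_*\big)+o(1)\big]+b^c_k\big(t_1,Z_{t_1}-O(\sqrt c)\big).
\]
The functions $c^{-1/2}b^c_k$ are uniformly bounded and are martingales along $Z^*$. By the Krylov--Safonov estimate, they are locally equicontinuous. Hence we may replace $Z_{t_1}-O(\sqrt c)$ by $Z^*_{t_1}$, and then use \eqref{eq:B} and Fatou's lemma.

The upper semicontinuous function $\frac16\Gamma\delta^2\one_{\{m\le1\}}$ dominates $a$, and differs from it only where $m=1$ and $m_z\ne0$. By the occupation times formula, $Z^*$ spends no time there. Lemma \ref{lem:band}, \eqref{eq:conv} and Proposition \ref{prop:fric} (3) now give, after letting $\eta\to0$,
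\[
\limsup_{c\to0}\frac{D^c_k(t_c,x_c)}{\sqrt c}\le A_k(t,z)+\ell^{1/4}\big(v_z(t,z)+C_*\big)+C\,\p(Z^*\text{ reaches a side of }\cK\text{ by }t_1).
\]
Let the wealth interval of $\cK$ increase to $(0,H_k)$, and then let $t_1\uparrow T_k$. The last two terms vanish.

{\bf Step 4}. We bound the loss from below. Take strategies that are optimal up to $c$. Let $X^+$ and $Z^+$ be the position and wealth just after the withdrawal $\theta_k$, and put $\Xi:=f_k(\theta_k)+v_{k+1}(T_k,Z^+)$. By the induction hypothesis, there are Borel functions $\phi_c\ge0$ with $D^c_{k+1}(T_k,x')\ge\sqrt c\,\phi_c(z')$ for all $x'$, and $\liminf\phi_c(z'_c)\ge A_{k+1}(T_k,z')$ whenever $z'_c\to z'$. Conditioning at $T_k$ yields
\begin{equation}\label{eq:split}
D^c_k(t_c,x_c)+c\ge\big(v(t_c,z_c)-\E[\Xi]\big)+\sqrt c\,\E[\phi_c(Z^+)].
\end{equation}
Since $\E[\Xi]\le\E[v(\tau,Z_\tau)]$, the first term on the right is at least $\E[\Pi_\tau]$. By Step 1 it is $O(\sqrt c)$, so \eqref{eq:conv} holds for every $\cK$. Apply Lemma \ref{lem:lower}, and let $\cK\uparrow\cO_k$ and $\chi\uparrow\one_{\cN_k}$. After division by $\sqrt c$, the first term has lower limit at least $\E\int_t^{T_k}a(s,Z^*_s)\,ds$.

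Fees only reduce wealth, and trading gains over $[t_1,T_k]$ are uniformly small for $t_1$ close to $T_k$. Thus \eqref{eq:conv} gives $(\theta_k+Z^+-Z^*_{T_k})^+\to0$ in probability. As $U_k$ is right-continuous, also $(\Xi-U_k(Z^*_{T_k}))^+\to0$ in probability. On the other hand, $\E[\Xi]\to v(t,z)=\E[U_k(Z^*_{T_k})]$. Hence $\Xi\to U_k(Z^*_{T_k})$ in $L^1$.

Pass to a subsequence along which these convergences hold almost surely. Since $f_k$ is nondecreasing and upper semicontinuous, every limit point of $Z^+$ lies in $\Theta_k(Z^*_{T_k})$. Fatou's lemma gives $\liminf\E[\phi_c(Z^+)]\ge\E[B_k(Z^*_{T_k})]$. With \eqref{eq:split} and Step 3, we obtain $D^c_k(t_c,x_c)/\sqrt c\to A_k(t,z)$.

{\bf Step 5}. The sequence $(t_c,x_c)$ was arbitrary. Hence $A_k$ is continuous on $\cO_k$ and the convergence is locally uniform. Step 1 shows that $A_k$ is bounded. By Proposition \ref{prop:fric} (4), at each time there are points near $H_k$ with $m<1$ and $(zm)_z<0$. They belong to $\cN_k$, because $\alpha=\sigma m(1-(zm)_z)$. The locally nondegenerate diffusion $Z^*$ visits this open set with positive probability, so $A_k>0$.
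\end{proof}

Theorem \ref{thm:value} also shows that the rate $1/N$ in Theorem \ref{thm:N} cannot be improved. Let $K=1$ and $(t,z)\in\cO_1$. A strategy with $N$ free trades earns at most $V^c_1(t,(z+Nc,0))$. Taking $\sqrt c=A_1/(2Nv_z)$, we see that it loses at least $A_1^2/(4Nv_z)-o(1/N)$.

\section{Convergence of optimal strategies}\label{sec:strategy}

This section concerns the shortfall case. Fix $k$, and define
\[
\cM[V^c](t,x):=\max\{V^c(t,x'):z'=z-c_t\},\qquad \uD^c(t,z):=\min\{D^c(t,x'):z'=z\}.
\]
The continuation region is $\{V^c>\cM[V^c]\}$, and $V^c-\cM[V^c]$ is the value of waiting. A \emph{target proportion} at $(t,z)$ is the stock proportion of a position that attains $\uD^c(t,z)$. Every optimal trade ends at a target proportion.

We use three facts from \citet[Theorem 3.4, Lemma 7.2 and Theorem 7.3]{bhz2025}: the function $V^c$ is continuous; it dominates $\cM[V^c]$ and is a supermartingale along uncontrolled positions; and an optimal strategy exists from every initial state. It follows that
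\begin{equation}\label{eq:dpp}
D^c(s,X_s)+\Pi_s\quad\text{is a submartingale, and a martingale for optimal strategies,}
\end{equation}
up to the exit from any compact rectangle. By the Markov property, this remains true in any larger filtration in which the driving process is a Brownian motion.

In the next three results, $(t_0,z_0)\in\cO_k$ is fixed. Limits are taken along arbitrary sequences with $c\to0$, $t\to t_0$ and $z,z'\to z_0$. The estimates are thus uniform on shrinking neighborhoods of $(t_0,z_0)$. The first result refines Theorem \ref{thm:value} to the scale of a single fee.

\begin{proposition}\label{prop:fine}
The derivative $A_z(t_0,z_0)$ exists. Put $\tD^c(t,x):=D^c(t,x)-\sqrt c\,A_z(t_0,z_0)z$. There is a constant $C_1$ such that
\[
|\tD^c(t,x')-\tD^c(t,x)|\le C_1c\,\one_{\{x'_0\ne x_0\}}+o\big(c+\sqrt c\,|z'-z|\big).
\]
\end{proposition}

\begin{lemma}\label{lem:far}
If $|q-p(t,z)|$ stays bounded away from zero, then $D^c(t,x)-\uD^c(t,z)\ge c\lambda(t,z)-o(c)$.
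\end{lemma}

On $\cN_k$, define the rescaled deviation and the classical quartic corrector \citep{atkinson1995,altarovici2015}:
\[
\xi(t,x):=\frac{q-p(t,z)}{c^{1/4}\delta(t,z)},\qquad \psi(\xi):=1-\big[(1-\xi^2)^+\big]^2.
\]

\begin{lemma}\label{lem:near}
Let $(t_0,z_0)\in\cN_k$. If $z'=z$, then
\[
D^c(t,x')-D^c(t,x)=c\lambda(t,z)\big[\psi(\xi(t,x'))-\psi(\xi(t,x))\big]+o(c).
\]
Moreover, statement (3) of Theorem \ref{thm:strategy} holds.
\end{lemma}

The second main result describes the exactly optimal strategy.

\begin{theorem}\label{thm:strategy}
Consider the shortfall case, and let $c\to0$.
\begin{enumerate}
\item Uniformly on compact subsets of $\cO_k$, every target proportion converges to $p(t,z)$. For each $\eta>0$, we have $V^c-\cM[V^c]=o(c)$ uniformly on these sets for $|q-p(t,z)|\ge\eta$.
\item Uniformly on compact subsets of $\cN_k$, every target proportion equals $p(t,z)+o(c^{1/4})$, and
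\begin{equation}\label{eq:wait}
V^c(t,x)-\cM[V^c](t,x)=c\lambda\bigg[\Big(1-\frac{(q-p)^2}{\sqrt c\,\delta^2}\Big)^+\bigg]^2+o(c),\qquad q\in[0,1].
\end{equation}
In particular, for $\eta\in(0,1)$ and small $c$, the band $|q-p|\le(1-\eta)c^{1/4}\delta$ over such a set lies in the continuation region.
\item Let $(t,z)\to(t_0,z_0)\in\cN_k$ and $\xi(t,x)\to\bar\xi\in[-\infty,\infty]$. Let $\tau_1$ be the first trading time of an optimal strategy from $(t,x)$. Then $\alpha^2(\tau_1-t)/(\sqrt c\,\delta^2)$ converges in law to the exit time from $(-1,1)$ of a standard Brownian motion started at $\bar\xi$. The limit is zero if $|\bar\xi|\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness, it suffices to argue along sequences $(t,z)\to(t_0,z_0)$. Lemma \ref{lem:far} shows that target proportions converge to $p(t_0,z_0)>0$. We can therefore add $c_t$ to the stock holding of a target, or remove it, without changing the cash. Proposition \ref{prop:fine} then gives $\uD^c(t,z-c_t)=\uD^c(t,z)+o(c)$. Since $v(t,z)-v(t,z-c_t)=c\lambda+o(c)$,
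\[
0\le V^c(t,x)-\cM[V^c](t,x)=c\lambda-\big[D^c(t,x)-\uD^c(t,z)\big]+o(c).
\]
Part (1) follows from Lemma \ref{lem:far}. On $\cN_k$, Lemma \ref{lem:near} gives $D^c-\uD^c=c\lambda\psi(\xi)+o(c)$. This proves \eqref{eq:wait} and shows that $\xi\to0$ at targets. Part (3) is contained in Lemma \ref{lem:near}.
\end{proof}

\section{The $V$-shaped strategy}\label{sec:V}

One unit of wealth left after $T_k$ is worth at most $\bar w_k:=\max_{i>k}w_ie^{\mu(T_i-T_k)}$. If $w_k$ exceeds this number, the $V$ shape appears and survives small fees.

\begin{corollary}\label{cor:V}
Consider the shortfall case with $k<K$ and $w_k>\bar w_k$. Let $\eta>0$. For every $t<T_k$ close enough to $T_k$, there are wealth levels $z_1<z_2<z_3$ within distance $\eta$ of $G_k$ with the following property. For all sufficiently small $c$, every target proportion at $(t,z_1)$ and $(t,z_3)$ exceeds $1-\eta$, and every target proportion at $(t,z_2)$ is below $\eta$.
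\end{corollary}

\begin{proof}
The frictionless value functions are concave in wealth. We have $v_{k+1}(T_k,b)\le\bar w_kb$. Holding the stock until the best later deadline, and using $\min\{\theta,G\}\ge\theta-\theta^3/G^2$, gives $v_{k+1}(T_k,b)\ge\bar w_kb-Cb^3$. By concavity, $U_k'=w_k$ on $(0,G_k)$, and $\bar w_k-Cb^2\le U_k'(G_k+b)\le\bar w_k$ for small $b>0$.

As $t\uparrow T_k$, the concave functions $v(t,\cdot)$ converge to $U_k$. Hence $v_z\to U_k'$ wherever $U_k'$ exists. Consider the intervals
\[
[G_k-2b,G_k-b],\qquad[G_k-b,G_k+b],\qquad[G_k+b,G_k+2b].
\]
In the limit, $\log v_z$ falls across them by $0$, by at least $\log(w_k/\bar w_k)$, and by $O(b^2)$, respectively. Let $\gamma:=-zv_{zz}/v_z$. For $t$ close to $T_k$, the mean value theorem gives interior points $z_1,z_2,z_3$ of these intervals with $\gamma(t,z_1),\gamma(t,z_3)\le Cb$ and $\gamma(t,z_2)\ge1/(Cb)$. Since $p=\min\{1,\mu/(\sigma^2\gamma)\}$, a small $b$ yields $p(t,z_1)=p(t,z_3)=1$ and $p(t,z_2)<\eta$. Now apply Theorem \ref{thm:strategy} (1).
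\end{proof}

The benchmark of \citet[Section 8]{bhz2025} satisfies the hypothesis, since $1>0.2e^{0.3}$. The corollary gives no threshold for $t$ or $c$. It is therefore consistent with the absence of a $V$ shape that they report for $t=0.5$ and $c=0.02$.

\appendix

\section{Proofs for the frictionless problem}\label{app:A}

We use two classical facts; see \cite{krylov1987} and \cite{lieberman1996}. First, a uniformly parabolic Bellman equation with bounded constant coefficients and terminal data in $C^3_b$ has a bounded solution with bounded, H\"older continuous derivatives $u_t,u_y,u_{yy}$. Second, linear uniformly parabolic equations satisfy interior H\"older estimates for bounded coefficients (Krylov--Safonov), interior $W^{2,p}$ estimates for continuous coefficients, and interior Schauder estimates for H\"older coefficients.

Fix a nonzero $U\in\cU(L,H)$ with horizon $T$ and value $v$. In this appendix and the next, $C$ depends only on $\mu,\sigma,T,L,H$, unless stated otherwise. In the variable $y=\log z$,
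\[
\cL^q\phi=\phi_t+(\mu q-\tfrac12\sigma^2q^2)\phi_y+\tfrac12\sigma^2q^2\phi_{yy}.
\]
For $n\ge2$, let $U^n$ be the convolution of $U(e^y)$ with the density $n/(\pi\cosh ny)$. Then $U^n\le\min\{2Le^y,LH\}$, $(U^n)'>0$ and $|(U^n)''|\le n(U^n)'$. For each $\eta>0$, as $n\to\infty$,
\begin{equation}\label{eq:sandwich}
U(e^{y-\eta})-o(1)\le U^n(y)\le U(e^{y+\eta})+o(1)\quad\text{uniformly in }y.
\end{equation}
For $\gamma\in\R$, let $h(\gamma):=\max_{q\in[0,1]}(\mu q-\frac12\sigma^2\gamma q^2)$ and $m=2h(\gamma)/\mu$. Checking the cases $\gamma\ge\mu/\sigma^2$ and $\gamma<\mu/\sigma^2$ shows that the maximizer $p$ satisfies
\begin{equation}\label{eq:alg}
p=\min\{m,1\},\qquad\sigma^2p^2\gamma=\mu(2p-m).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $u=u^n(t,y)$ be the frictionless value of $U^n$. Its derivatives $u_t$, $\rho:=u_y$ and $u_{yy}$ are bounded and continuous on $[0,T]\times\R$, and $\rho>0$. The function $m:=-2u_t/(\mu\rho)$ lies between two positive constants that depend on $n$. For $t<T$, the functions $\rho$ and $m$ are $C^{1,2}$. With $p=\min\{m,1\}$,
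\begin{equation}\label{eq:harm}
\max_{q\in[0,1]}\cL^qu=\cL^pu=\cL^p\rho=\cL^p(m\rho)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<m_-\le m_+$ be bounds for $2h(1-(U^n)''/(U^n)')/\mu$, and put $q_-:=\min\{m_-,1\}/2$. Let $u$ be the classical solution of $\max_{q\in[q_-,1]}\cL^qu=0$ with $u(T,\cdot)=U^n$. It is the value function for controls in $[q_-,1]$. The laws of the terminal log-wealth are tight over all controls and $(U^n)'>0$, so $\rho>0$.

The function $U^n(y+\frac\mu2m_-(T-t))$ is a subsolution and therefore lies below $u$. Comparing two translates of $u$ then gives $u(t-s,y)\ge u(t,y+\frac\mu2m_-s)$ for $s\ge0$. Hence $m\ge m_-$, and in the same way $m\le m_+$. With $\gamma:=1-\rho_y/\rho$, we obtain $h(\gamma)\ge\mu m_-/2$. By \eqref{eq:alg}, the maximizer over $[0,1]$ exceeds $q_-$. Thus $u_t+\rho h(\gamma)=0$, and verification shows that $u$ is the value function for controls in $[0,1]$.

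The nonlinearity is locally $C^{1,1}$ where $\rho>0$. Schauder estimates for the difference quotients in $y$ and $t$ show that $\rho$ and $u_t$ are classical solutions of the linearized equation $\cL^p\phi=0$.
\end{proof}

Equations \eqref{eq:alg} and \eqref{eq:harm} give
\begin{equation}\label{eq:m}
m_t+\tfrac12\sigma^2p^2m_{yy}+b(m)m_y=0,\qquad b(m):=\tfrac12\sigma^2p^2+\mu(m-p).
\end{equation}
Let $Y$ be the optimal log-wealth for $u^n$ from $(t,y)$. Define $\hat\p$ by the density $\rho(T,Y_T)/\rho(t,y)$. Under $\hat\p$, the process $Y$ has drift $b(m)$, and $m(s,Y_s)$ is a martingale. The Girsanov kernel satisfies
\begin{equation}\label{eq:kernel}
\sigma p\rho_y/\rho=\sigma p-\vartheta\quad\text{where }m\le1.
\end{equation}

\begin{lemma}\label{lem:apriori}
\begin{enumerate}
\item We have $\rho\le C\min\{1,e^y\}(T-t)^{-1/2}$. For each $t_1<T$, $u^n(t,y)\to v(t,e^y)$ uniformly on $[0,t_1]\times\R$.
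\item Suppose that $U<U(H)$ on $[0,H)$. On each compact subset of $\{t<T,\ y<\log H\}$, the functions $\rho$ and $m$ are bounded above and away from zero, uniformly for large $n$. Moreover,
\begin{equation}\label{eq:mH}
\limsup_{n\to\infty}\frac{m^2}{1+m}\le\frac{C(\log H-y)}{T-t}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1}. We double the variables, following an idea of Kruzhkov; see \cite{andrews2009}. Let $\cG$ be $\partial_t$ plus the spatial part of $\cL^{p(t,y)}$ in $y$ plus the spatial part of $\cL^1$ in $y'$. By \eqref{eq:harm}, $F:=u(t,y)-u(t,y')$ satisfies $\cG F\ge0$. Fix $(t_0,y_0)$, $\varrho\le1$ and $d>0$. On the set $|y-y_0|\le\varrho$, $0\le t-t_0\le\varrho^2$, put
\[
\phi:=\frac{y-y'}{d}+\frac{(y-y_0)^2+t-t_0}{\varrho^2}.
\]
The diffusion in $y'$ is nondegenerate, so
\[
\cG(1-e^{-\beta\phi})\le\beta e^{-\beta\phi}\Big[\frac Cd+\frac C{\varrho^2}-\frac{\beta\sigma^2}{2d^2}\Big]\le0
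\]
for $\beta:=1+C(d+d^2/\varrho^2)$ with a suitable $C$.

Take $d=\varrho=\min\{1,\sqrt{T-t_0}\}$, and consider the region $0\le y-y'\le d$. There $F\le M:=C\min\{1,e^{y_0}\}$. On its parabolic boundary, either $y=y'$ or $\phi\ge1$. The maximum principle gives $F\le2M(1-e^{-\beta\phi})$. Letting $y'\uparrow y_0$ at $(t_0,y_0)$ yields $\rho\le2M\beta/\varrho$. The convergence in part (1) follows from this bound and \eqref{eq:sandwich}.

{\bf Step 2}. Assume from now on that $U<U(H)$ on $[0,H)$. Let $z<z'<H$. Under the risk-neutral measure, every strategy from $z$ ends below $z'$ with probability at least $1-z/z'$. Hence $v(t,z)<U(H)$.

Take $\varrho$ small enough that $y_0+\varrho<\log H$ and $t_0+\varrho^2<T$, and put $d:=\log H-y_0+\varrho$. Consider the region $0\le y'-y\le d$, where $F\le0$ and $\phi\ge-1$. On the face $y'-y=d$, we have $F\le-\eta$ for some $\eta>0$ and all large $n$. On the rest of the parabolic boundary, $\phi\ge0$. Therefore $F\le\eta e^{-\beta}(1-e^{-\beta\phi})$. Letting $y'\downarrow y_0$ gives $\rho(t_0,y_0)\ge\eta e^{-\beta}\beta/d$. The bound is locally uniform.

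{\bf Step 3}. The function $m^2/(1+m)$ is convex and at most $Cb(m)$. By Jensen's inequality,
\[
(T-t)\frac{m^2}{1+m}(t,y)\le C\,\hat\E[Y_T-y].
\]
For each $\eta>0$, the function $(U^n)'(y')(y'-\log H-\eta)^+$ tends to zero uniformly in $y'$. By Step 2, $\hat\E[(Y_T-\log H-\eta)^+]\to0$ locally uniformly. This proves \eqref{eq:mH} and the upper bound on $m$.

{\bf Step 4}. Let $t_1:=(t+T)/2$, and let $\tau$ be the first time that $m\ge1$. Then $\hat\p(\tau\le t_1)\le m(t,y)$. Put $\Lambda_s:=\log\rho(s,Y_s)-Y_s$. Before $\tau$, It\^o's formula and \eqref{eq:kernel} give
\[
d\Lambda=-\vartheta\,d\hat W+(\tfrac12\vartheta^2-\mu p)\,ds,
\]
where $\hat W$ is a $\hat\p$-Brownian motion. By Steps 1 and 2, $\Lambda_{t_1}-\Lambda_t\le M$ for a locally uniform constant $M$. Hence $\tau\le t_1$ whenever $-\vartheta(\hat W_{t_1}-\hat W_t)>M+\mu T$. The probability of this Gaussian event is a positive lower bound for $m(t,y)$.
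\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fric}]
By backward induction, $v_{k+1}(T_k,\cdot)$ is continuous and nondecreasing, and first reaches its maximum at $H_{k+1}$. Thus the maximum in \eqref{eq:U} is attained. The function $U=U_k$ is right-continuous, belongs to $\cU(Le^{\mu T_K},H_k)$, and satisfies $U<U(H_k)$ on $[0,H_k)$. Write $T=T_k$ and $H=H_k$. Part (1) follows from Lemma \ref{lem:apriori} (1).

By Lemma \ref{lem:apriori} (2), equation \eqref{eq:m} is uniformly parabolic on compact sets, uniformly in large $n$. The Krylov--Safonov estimate makes its coefficients H\"older continuous. Schauder estimates for \eqref{eq:harm} and \eqref{eq:m} then show that $u^n$, $\rho$ and $m$ converge locally in $C^{1,2}$. The limits satisfy \eqref{eq:alg}--\eqref{eq:m}, and they are smooth where $m<1$ by bootstrapping. Formula \eqref{eq:g} follows from \eqref{eq:alg}. This proves part (2), and \eqref{eq:mH} gives part (4). Also, \eqref{eq:alg} and \eqref{eq:harm} give $\cL^pv_z=-\mu(m-p)v_z\le0$.

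Next we show that $Z^*$ does not reach $H$. Fix $t_1<T$. By \eqref{eq:mH}, $m<1$ on $\{t\le t_1,\ z_1\le z<H\}$ for some $z_1\in(0,H)$. On this set, $\varpi:=zm$ solves $\varpi_t+\frac12\sigma^2\varpi^2\varpi_{zz}=0$ and tends to zero uniformly as $z\uparrow H$. Let $\Phi$ be the normal distribution function and $\cI:=\Phi'\circ\Phi^{-1}$, so that $\cI\cI''=-1$. We use a multiple of the portfolio of \cite{browne1999} as a barrier:
\[
\bar\varpi:=\frac{M}{\sqrt{t_1-t}}\,\cI\Big(\frac{H+\eta-z}{2H}\Big),\qquad0<\eta<z_1.
\]
For a large $M$ independent of $\eta$, we have $\bar\varpi>H$ at $z_1$, and
\[
\bar\varpi_t+\tfrac12\sigma^2\bar\varpi^2\bar\varpi_{zz}=\frac{\bar\varpi}{2(t_1-t)}\Big(1-\frac{\sigma^2M^2}{4H^2}\Big)<0.
\]
At a latest contact point we would have $\varpi=\bar\varpi$, $\varpi_t\le\bar\varpi_t$ and $\varpi_{zz}\le\bar\varpi_{zz}$, which is impossible. Letting $\eta\to0$, we get
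\[
zp\le C'(H-z)\sqrt{\log(2H/(H-z))}
\]
on each compact time interval before $t_1$, with $C'$ depending on the interval. Hence $\phi(z):=\log(2H/(H-z))$ satisfies $\cL^p\phi\le C''\phi$ there, and $Z^*$ does not reach $H$ before $T$. It does not reach zero because $p\le1$.

Finally, $v(s,Z^*_s)$ is a bounded martingale on $[t,T)$. Since $U$ is right-continuous, $\limsup v(s,z')\le U(z)$ as $(s,z')\to(T,z)$. Therefore $v(t,z)\le\E[U(Z^*_T)]$, which completes part (3).
\end{proof}

\section{Proof of the bound for finitely many trades}

\begin{proof}[Proof of Theorem \ref{thm:N}]
After enlarging $C_*$, it suffices to treat $U\not\equiv0$, $z>0$ and large $N$, and to allow $6N$ trades. Denote the initial time by $t_0$, and put $\ell:=T-t_0$. Choose $n$ so large that $u=u^n$ satisfies
\begin{equation}\label{eq:choice}
u(t_0,\log z)\ge v(t_0,z)-N^{-2},\qquad U^n(\log z')\le U(z'+N^{-2})+N^{-2}\quad\text{for all }z'>0.
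\end{equation}
The functions $\rho,m,p$ refer to $u^n$. No constant below depends on $n$.

{\bf Step 1}. Let $Y$ be the log-wealth of a strategy with proportion $q_t$. Define a clock by
\[
ds_t=R_t^2\,dt,\qquad s_{t_0}=t_0,\qquad R_t:=q_t/p_t,\qquad p_t:=p(s_t,Y_t).
\]
This is well posed until $s_t$ reaches $T$, since $p$ is positive and locally Lipschitz. For $\phi\in C^{1,2}$, It\^o's formula reads
\begin{equation}\label{eq:clock}
d\phi(s_t,Y_t)=R^2\cL^p\phi\,dt+\sigma q\phi_y\,d\widetilde W,\qquad d\widetilde W:=dW+\vartheta(1-R)\,dt.
\end{equation}
By \eqref{eq:harm}, the first term vanishes for $\phi=u,\rho,m\rho$. Let $\Lambda_t:=s_t-t$ be the lead of the clock, and put $P_t:=p_t^{1/32}$.

{\bf Step 2}. We define the strategy. For $0\le j\le j_*:=\lfloor\frac14\log_2N\rfloor$, let $e_j^2:=Q2^j/N$, with $Q$ chosen in Step 3. Batch $j$ consists of $\lceil2^{-j}N\rceil$ \emph{moves}. A move occurs when $P$ or $\log S$ has changed by $e_j$ since the previous move, or since $t_0$ for the first move.

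The investor is in one of two modes and starts in the fast mode. She switches to the slow mode when $\Lambda$ reaches $\ell/N$, and back when $\Lambda$ returns to $0$. At $t_0$, at each move and at each switch, she trades to
\[
q=\min\{pe^{\eta},1\}\ \text{ (fast mode)},\qquad q=pe^{-\eta}\ \text{ (slow mode)},\qquad\eta:=130e_j/P.
\]
She sells all stock at the first time $\tau$ at which $s_t=T$, or $p_t\le N^{-8}$, or all batches are complete.

Before $\tau$, we have $P\ge N^{-1/4}$, so $e_j/P\le\sqrt QN^{-1/8}$ is small. Between trades, $P$ and $\log S$ change by at most $2e_j$. The ratio $q/(1-q)$ is proportional to $S$, so $\log q$ also changes by at most $2e_j$. The change of $\log p$ is at most $128e_j/P$. Hence $\log R$ changes by at most $\eta$.

It follows that $e^{-2\eta}\le R\le1$ in the slow mode and $1\le R\le e^{2\eta}$ in the fast mode. If the fast mode starts with $q=1$, this uses that $q$ then stays equal to $1$. For large $N$, we conclude that
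\begin{equation}\label{eq:R}
\tfrac12\le R\le2,\qquad0\le\Lambda\le\ell/N,\qquad p(R-1)^2\le Ce_j^2\ \text{ in batch }j.
\end{equation}
In particular, $\tau\le s_\tau\le T$. A complete slow phase lasts at least $\ell/N$, so there are at most $2N+1$ switches. There are at most $3N$ moves. The total number of trades is at most $6N$.

{\bf Step 3}. We show that late batches are unlikely. By \eqref{eq:harm} and \eqref{eq:kernel}, $\cL^pm=-\sigma pm_y(\sigma p-\vartheta)$ where $m\le1$. Hence \eqref{eq:clock} and Tanaka's formula give
\[
dp_t=\beta_t(dW_t+b_t\,dt)-dI_t,
\]
where $I$ is nondecreasing and $|b_t|\le C$. The absolutely continuous drift of $P$ is at most
\[
\frac{P}{32}\Big(\frac{\beta b}{p}-\frac{31}{64}\frac{\beta^2}{p^2}\Big)\le C.
\]
Thus $M_t:=1-P_{t\wedge\tau}+C(t\wedge\tau)$ is a bounded nonnegative submartingale. Between two stopping times, the conditional mean of its squared increment is at most the conditional mean of the increment of $M^2$.

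Summing over the moves of a batch, the squared increments of $P$ and $\log S$ have a total with conditional mean at most a constant $C_0$ that does not depend on $Q$. Completing the batch requires a total of at least $Q$. Take $Q:=2^8C_0$. Then batch $j$ is reached with probability at most $2^{-8j}$. If $\bar e$ is the last tolerance used, it follows that
\begin{equation}\label{eq:batches}
\E[\bar e^{\,2}]\le2Q/N,\qquad\p(\text{all batches are completed})\le N^{-2}.
\end{equation}

{\bf Step 4}. We estimate the tracking loss. Let $J:=p\rho=\min\{\rho,m\rho\}$, evaluated at $(s_t,Y_t)$. Since $2R(R-1)=(R^2-1)+(R-1)^2$, equation \eqref{eq:clock} gives
\begin{equation}\label{eq:loss}
u(t_0,\log z)-\E[u(s_\tau,Y_\tau)]=\frac\mu2\,\E\int_{t_0}^\tau J\,d\Lambda+\frac\mu2\,\E\int_{t_0}^\tau J(R-1)^2dt.
\end{equation}
By Lemma \ref{lem:apriori} (1), $J\le\rho\le C(T-s_t)^{-1/2}$, and $dt\le4\,ds_t$. By \eqref{eq:R} and \eqref{eq:batches}, the second term is at most $C\sqrt\ell/N$.

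For the first term, Tanaka's formula gives $dJ=\beta'\,d\widetilde W-dI'$ with $I'$ nondecreasing. The drift of $\sqrt J$ is at most
\[
\frac{\vartheta|\beta'|}{2\sqrt J}-\frac{\beta'^2}{8J^{3/2}}\le\vartheta^2\sqrt J-\frac{\beta'^2}{16J^{3/2}}.
\]
After localization, $\E\int\beta'^2J^{-3/2}dt\le C(1+\sqrt{J_{t_0}})$. Since $\int J^{3/2}dt\le C$, we obtain $\E\int|\beta'|dt\le C(1+\sqrt{J_{t_0}})$. Now apply It\^o's formula to the nonnegative process $(\ell/N-\Lambda)J$. This yields
\[
\E\int_{t_0}^\tau J\,d\Lambda\le\frac\ell N\Big(J_{t_0}+\vartheta\,\E\int_{t_0}^\tau|\beta'|dt\Big)\le\frac{C\sqrt\ell}{N}.
\]

{\bf Step 5}. We claim that
\begin{equation}\label{eq:stop}
u(s,\log z')\le U(z'+2N^{-2})+CN^{-2}\quad\text{if }s=T\text{ or }p(s,\log z')\le N^{-8}.
\end{equation}
This is clear for $z'\ge H$, and it follows from \eqref{eq:choice} for $s=T$. Otherwise, let $Z'$ be the optimal wealth for $u^n$ from $(s,z')$, and let $\tau'$ be the first time that $m=N^{-4}$. Since $m$ is a $\hat\p$-martingale, $\hat\p(\tau'\le T)\le N^{-4}$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $\p(\tau'\le T)\le CN^{-2}$. Also, $\E|Z'_{\tau'\wedge T}-z'|\le CN^{-4}$. Hence $\p(Z'_T>z'+N^{-2})\le CN^{-2}$, and \eqref{eq:choice} gives \eqref{eq:stop}.

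By \eqref{eq:batches} and \eqref{eq:stop}, $\E[U(Z_T+2N^{-2})]\ge\E[u(s_\tau,Y_\tau)]-CN^{-2}$. The theorem follows from \eqref{eq:choice} and Step 4.
\end{proof}

\section{Proofs of the interior estimates}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
The function $zp(s,z)$ is Lipschitz in $z$ on $\cK$. The two stock holdings therefore differ by at most $C(|Z-Z'|+|q-p(s,Z)|+|q'-p(s,Z')|)$. Consider a time interval of length $h$, and let $\Delta$ be the supremum of $|Z-Z'|$ on it, stopped at $\tau$. The Burkholder--Davis--Gundy inequality and \eqref{eq:coercive} bound $\E[\Delta]$ by the mean initial difference plus $C\sqrt h\,\E[\Delta]+C\,\E[\Pi_\tau+\Pi'_\tau]^{1/2}$. Choose $h$ with $C\sqrt h\le1/2$ and iterate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:band}]
Put $\xi:=(q-p)/(\eps\hat\delta)$ and $\Psi:=c\lambda\psi(\xi)$, where $\psi(\xi)=2\xi^2-\xi^4$ on $[-1,1]$. After each trade, $\xi=O(c^{3/4})$. Call a trade after the initial one \emph{regular} if it occurs at $|\xi|=1$, and \emph{exceptional} otherwise.

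Between trades, $q$ has volatility $\sigma q(1-q)$. Where $m<1$, the volatility of $\xi$ is therefore $\alpha/(\eps\hat\delta)+O(1)$, and its drift is $O(1/\eps)$. Where $m\ge1$, we have $q=1$ and $\xi=0$. The local time at $m=1$ does not contribute to $\Psi$, because $\psi'(0)=0$. Using $12\lambda\alpha^2=\Gamma\delta^4$, we find
\begin{equation}\label{eq:Psi}
\text{drift of }\Psi=\sqrt c\,\frac{\Gamma\delta^4}{6\hat\delta^2}(1-3\xi^2)\one_{\{m<1\}}+O(c^{3/4}),\qquad g=\sqrt c\,\frac{\Gamma\hat\delta^2}{2}\xi^2.
\end{equation}
The sum of these two terms is at most $\sqrt c\,(a+\eta\Gamma)+O(c^{3/4})$.

A regular trade changes $\Psi$ by $-c\lambda+O(c^2)$, and hence $\Pi+\Psi$ by $O(c^2)$. An exceptional trade raises $\Psi$ by at most $O(c^2)$ and $\Pi$ by $O(c)$. By \eqref{eq:coercive}, the errors $O(c^2)$ have total mean $O(c)$. It\^o's formula for $\Psi$ thus bounds the mean number of regular trades by $C(1+\E[\tau-t]/\sqrt c)$. Any two exceptional trades are separated by a regular one. This proves the first bound.

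After an exceptional trade, $q=1$ until $m$ falls to $1-\eps\hat\delta$. The number of exceptional trades is therefore at most one plus the number of upcrossings of $[1-\eps\min\hat\delta,1]$ by $m(s,Z_s)$. This bounded process is a martingale plus a process of bounded expected variation. It has $O(1/\eps)$ upcrossings on average. The exceptional trades thus cost $O(c^{3/4})$, and It\^o's formula for $\Pi+\Psi$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Put $\xi:=(q-p)/(\eps\delta)$ on $\cN_k$ and $\Psi:=c\chi\lambda\psi(\xi)$. The function $\psi$ has a Lipschitz derivative, so It\^o's formula applies. As in \eqref{eq:Psi}, the drift of $\Psi$ is $\sqrt c\,\chi a(1-3\xi^2)\one_{\{|\xi|<1\}}+O(c^{3/4})$, while $g\ge3\sqrt c\,\chi a\xi^2$. Their sum is at least $\sqrt c\,\chi a-O(c^{3/4})$. A trade lowers $\Psi$ by at most $c\lambda$, so it lowers $\Pi+\Psi$ by at most $O(c^2)$. The claim follows from $\Psi=O(c)$ and \eqref{eq:coercive}.
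\end{proof}

\section{Proofs of the convergence of optimal strategies}

Throughout, $X$ is an optimal strategy from $(t,x)$, $X'$ is a competitor from $(t,x')$, and $\Delta:=Z'-Z$. Constants may depend on $(t_0,z_0)$. The band strategy refers to a fixed rectangle around this point and to $\eta=1$. By \eqref{eq:dpp},
\begin{equation}\label{eq:master}
\begin{aligned}
\tD^c(t,x')-\tD^c(t,x)\le{}&\E\big[\Pi'_\tau-\Pi_\tau+\tD^c(\tau,X'_\tau)-\tD^c(\tau,X_\tau)\big]\\
&+C\sqrt c\,\big|\E[\Delta_\tau]-(z'-z)\big|.
\end{aligned}
\end{equation}
This holds for an independent, an identical or a reflected Brownian motion of the competitor.

\begin{proof}[Proof of Proposition \ref{prop:fine}]
{\bf Step 1}. We first show that
\begin{equation}\label{eq:coarse}
|\tD^c(t,x')-\tD^c(t,x)|\le C_1c+o(\sqrt c\,|z'-z|).
\end{equation}
The process $A(s,Z^*_s)+\int_t^sa\,du$ is a martingale, $A$ is continuous, and $a$ is locally bounded. By the $W^{2,p}$ estimates and Sobolev embedding, $A_z$ is continuous and $A$ is H\"older continuous in time with an exponent above $1/2$. By Theorem \ref{thm:value}, there is a function $\omega(\varrho)\ge\varrho$, tending to zero with $\varrho$, with the following property. For fixed small $\varrho$ and all small $c$, the oscillation of $\tD^c$ over all times within $2\varrho^2$ of $t_0$ and all positions with wealth within $3\varrho$ of $z_0$ is at most $\omega(\varrho)\varrho\sqrt c$.

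Let $X'$ be the band strategy, driven by an independent Brownian motion. Define
\[
\phi_s:=\frac{|\Delta_s-2c|}{\varrho}+\frac{(Z_s-z)^2+s-t}{\varrho^2}.
\]
Let $\tau$ be the first time that $\phi\ge1$ or $\Delta\in[c,3c]$. The jumps of $\Delta$ are at most $c$, so $\Delta-2c$ keeps its sign before $\tau$. The drift of $\phi$ is at most $C/\varrho^2$. Its squared volatility is at least $1/(C\varrho^2)$, because the competitor's stock holding is bounded below. For a large $\beta$ independent of $\varrho$, the drift of $1-e^{-\beta\phi}$ is therefore at most $-1/(C\varrho^2)$. Its jumps are $O(c/\varrho)$.

By \eqref{eq:dpp}, $\E[\Pi_\tau]\le D^c(t,x)\le C\sqrt c$. With Lemma \ref{lem:band} and \eqref{eq:coercive}, this gives $c\,\E[\nu_\tau+\nu'_\tau]\le C\sqrt c$. It\^o's formula now yields
\[
\p(\phi_\tau\ge1)+\frac{\E[\tau-t]}{\varrho^2}\le\frac{C(|z'-z|+\sqrt c)}{\varrho}.
\]
If $\Delta_\tau\in[c,3c]$, one trade gives the competitor the same stock as $X_\tau$ and at least the same cash. Then $V^c(\tau,X'_\tau)\ge V^c(\tau,X_\tau)$, and so $\tD^c(\tau,X'_\tau)-\tD^c(\tau,X_\tau)\le Cc$. By \eqref{eq:master} and Lemma \ref{lem:band},
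\begin{align*}
\tD^c(t,x')-\tD^c(t,x)&\le Cc+C\sqrt c\,\E[\tau-t]+\omega(\varrho)\varrho\sqrt c\,\p(\phi_\tau\ge1)\\
&\le Cc+C\omega(\varrho)\sqrt c\,|z'-z|.
\end{align*}
The constant does not depend on $\varrho$. Exchanging $x$ and $x'$ proves \eqref{eq:coarse}.

{\bf Step 2}. We bound the optimal cost over a short horizon $h=O(\sqrt c)$. Let $X'$ be the band strategy from $x'=x$, with the same Brownian motion. Let $\zeta$ be the minimum of $t+h$ and the first time that $Z$ or $Z'$ is at distance at least $c^{1/8}$ from $z$. By \eqref{eq:master}, \eqref{eq:coarse} and Lemma \ref{lem:stab},
\[
\E[\Pi_\zeta]\le\E[\Pi'_\zeta]+Cc+C\sqrt c\,\E[\Pi_\zeta+\Pi'_\zeta]^{1/2}.
\]
Lemma \ref{lem:band} then gives the first part of
\begin{equation}\label{eq:short}
\E[\Pi_\zeta]\le C(c+\sqrt c\,h),\qquad\p(\zeta<t+h)\to0.
\end{equation}
The second part holds because the maximal displacements of $Z$ and $Z'$ have mean $O(\sqrt h+c)$.

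{\bf Step 3}. Suppose that $x'_0=x_0$. In view of \eqref{eq:coarse}, we may assume $|z'-z|\le M\sqrt c$ for a constant $M$. Fix a large $Q$, and take $\zeta$ from Step 2 with $h=Q^2c$. We use the reflection coupling of \cite{lindvall1986}, so the competitor is driven by $-W$. She trades whenever $X$ does, and sets her cash to $\min\{X_0,Z'\}$.

Then $\Delta$ is continuous and $|X'-X|\le2|\Delta|$. Let $\tau$ be the minimum of $\zeta$ and the first time that $\Delta=0$ or $|\Delta|=c^{1/8}$. The second alternative has probability $o(1)$. The squared volatility of $\Delta$ is $\sigma^2(X_1+X'_1)^2$. It is bounded below except when $q<p/2$. By \eqref{eq:coercive} and \eqref{eq:short}, the time spent in that state has mean at most $Cc$.

Outside an event of probability $C/Q^2+o(1)$, it follows that $\Delta_\tau=0$ or $\langle\Delta\rangle_\tau\ge Q^2c/C$. The total drift of $\Delta$ is $o(\sqrt c)$. The reflection principle gives
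\[
\p(\Delta_\tau\ne0)\le C(M+1)/Q+o(1).
\]
By uniform continuity of $g$ and $\lambda$, we have $\E[\Pi'_\tau-\Pi_\tau]\le o(1)(h+c\,\E[\nu_\tau])=o(c)$. Also, $\E|\Delta_\tau|=O(\sqrt c)$. Hence \eqref{eq:master} and \eqref{eq:coarse} give
\[
\tD^c(t,x')-\tD^c(t,x)\le Cc(M+1)/Q+o(c).
\]
Let $Q\to\infty$, and exchange $x$ and $x'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
Let $d^c:=\uD^c(t,z)-\sqrt c\,A_z(t_0,z_0)z$ and $p_0:=p(t_0,z_0)$. Fix a large $Q$. Consider a deterministic state $(s,x')$ with $t\le s\le t+Q^2c$ and $|z'-z|\le2c^{1/8}$. We claim that
\begin{equation}\label{eq:hold}
d^c\le\tD^c(s,x')+o(c+\sqrt c\,|z'-z|)+
\begin{cases}
(s-t)g(s,x')&\text{if }q'\ge p_0/2,\\
C_1c&\text{in any case.}
\end{cases}
\end{equation}
For the first bound, hold the position $(x'_0,z-x'_0)$ from $t$ to $s$. Its running cost is $g(s,x')+o(1)$, and its cash equals $x'_0$. For the second, hold the position with wealth $z$ and proportion $p_0$, whose running cost is $o(1)$. In both cases, wealth moves by $O(\sqrt c)$ in mean, and by more than $c^{1/8}$ with probability $o(c)$. The claim follows from \eqref{eq:dpp} and Proposition \ref{prop:fine}.

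Take $\zeta$ from \eqref{eq:short} with horizon $Q^2c$. Then $\E[\Pi_\zeta]\le Cc$ for small $c$, with $C$ independent of $Q$. Since $\int_{Qc}^{Q^2c}dh/h=\log Q$, there is $h\in(Qc,Q^2c)$ such that
\[
h\,\E\big[g(t+h,X_{t+h})\one_{\{\zeta>t+h\}}\big]\le Cc/\log Q.
\]
Put $\tau:=\zeta\wedge(t+h)$. By \eqref{eq:g}, the event $\{\zeta>t+h,\ q_\tau\ge p_0/2\}$ has probability at least $1-C/Q-o(1)$. Apply \eqref{eq:hold} at $(\tau,X_\tau)$, using the first bound on this event and the second elsewhere. We have $\E|Z_\tau-z|=O(\sqrt c)$ and $\E[Z_\tau-z]=O(c)$. By \eqref{eq:dpp},
\[
d^c\le\tD^c(t,x)-\E[\Pi_\tau]+Cc/\log Q+o(c).
\]
With probability tending to one, either the investor has traded by $\tau$, or $|q-p|$ has stayed bounded away from zero for a time $Qc$. For large $Q$, either case costs at least $c\lambda-o(c)$. Hence $D^c(t,x)-\uD^c(t,z)\ge c\lambda-Cc/\log Q-o(c)$. Let $Q\to\infty$.
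\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
{\bf Step 1}. We reduce the problem to tracking a Brownian motion. Freeze $\lambda,\Gamma,\alpha,\delta$ at $(t,z)$, and drive both investors by $W$. Let $F(s,z'):=z'(1-p(s,z'))$ be the frictionless cash holding. Define
\[
\hat s:=\frac{\alpha^2(s-t)}{\sqrt c\,\delta^2},\qquad\xi_s:=\frac{F(t,z)+z\alpha(W_s-W_t)-X_0(s)}{z\eps\delta},
\]
and define $\xi'$ from $X'$ in the same way. The initial values are $\xi(t,x)$ and $\xi(t,x')$. In the rescaled time $\hat s$, both processes follow the same standard Brownian motion $\hat W$ between trades. They coincide exactly when the cash holdings do.

Fix a rescaled horizon $M$, and let $\zeta$ be the corresponding time from \eqref{eq:short}. Reduce $\zeta$ by also stopping when $|W_s-W_t|$ or $|Z'_s-z|$ reaches $c^{1/8}$, or when either number of trades exceeds $c^{-1/2}$. The competitors used below keep $|\xi'|\le2$ after the initial time and make $O(1)$ trades in mean. Hence $\zeta$ still equals the horizon with probability tending to one. Their trades are feasible before $\zeta$, because $0<p(t_0,z_0)<1$.

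We have $Z_s(q_s-p(s,Z_s))=z\eps\delta\xi_s+e_s$, where
\[
e_s:=F(s,Z_s)-F(t,z)-z\alpha(W_s-W_t).
\]
The process $e$ has bounded drift, jumps of size $O(c)$, and volatility $O(|q-p|+c^{1/8})$. Therefore
\[
\sup_s\E[e_{s\wedge\zeta}^2]\le o(\sqrt c)+C\,\E\int_t^\zeta(q-p)^2ds.
\]
The right-hand side is $o(\sqrt c)$ for the optimal investor, by \eqref{eq:coercive} and \eqref{eq:short}. For the competitor, $(q'-p)^2\le C(\sqrt c+e'^2)$, so the same inequality gives $\sup_s\E[e'^2_{s\wedge\zeta}]=o(\sqrt c)$ as well. Using \eqref{eq:g} and $\Gamma\delta^4=12\lambda\alpha^2$, we find for both investors and all $\tau\le\zeta$ that
\[
\E[\Pi_\tau]=c\lambda\,\E\Big[\int_t^\tau6\xi^2\,d\hat s+\nu_\tau\Big]+o(c)=O(c).
\]

Define the nondecreasing \emph{excess cost}
\[
\Sigma_\tau:=\int_t^\tau(6\xi^2-2)\one_{\{|\xi|\ge1\}}d\hat s+\sum_{\text{trades}}\big[1-\psi(\xi_-)+\psi(\xi_+)\big],
\]
where $\xi_-$ and $\xi_+$ are the values before and after a trade. It\^o's formula for $\psi(\xi)$ gives
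\[
\E[\Pi_\tau]=c\lambda\,\E\big[2\hat\tau+\psi(\xi(t,x))-\psi(\xi_\tau)+\Sigma_\tau\big]+o(c).
\]
Lemma \ref{lem:stab} gives $\E|\Delta_\tau|=O(\sqrt c)$. Since $X'_1-X_1=\Delta+z\eps\delta(\xi'-\xi)$, we also have $\E[\Delta_\tau]=o(\sqrt c)$. By \eqref{eq:master} and Proposition \ref{prop:fine},
\begin{equation}\label{eq:key}
\begin{aligned}
\frac{D^c(t,x')-D^c(t,x)}{c\lambda}+\E[\Sigma_\tau]\le{}&\psi(\xi(t,x'))-\psi(\xi(t,x))\\
&+\E[\Sigma'_\tau]+C_2\,\p(\xi'_\tau\ne\xi_\tau)+o(1).
\end{aligned}
\end{equation}
The constant $C_2$ does not depend on $M$.

The \emph{unit rule} resets $\xi'$ to zero whenever $|\xi'|\ge1$. It has no excess cost. Using it in \eqref{eq:key} with $x'=x$ shows that
\begin{equation}\label{eq:slack}
\E[\Sigma_\zeta]\le C_2+o(1)\quad\text{for every horizon }M.
\end{equation}
The competitor of Step 2 is stopped no later than this $\zeta$, so \eqref{eq:slack} remains available.

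{\bf Step 2}. We construct a competitor who reaches $\xi'=\xi$ at small excess cost. All times are now rescaled. Fix $\kappa\in(0,1/8)$ and $M_0>0$. Put $n:=\lceil1/(2\kappa)\rceil$ and $\ell:=2(n+1)/\kappa$. Write $\|\cdot\|$ for the distance to the nearest integer. Call a time window of length $\ell+1$ \emph{good} if, during its last $\ell$ units,
\begin{equation}\label{eq:good}
|\xi|\le1+\kappa/3,\qquad|\xi_+|\le\kappa/3\ \text{ at each trade},\qquad\sum_{\text{trades}}\|\xi_+-\xi_-\|\le\kappa/3.
\end{equation}

Suppose that $\Sigma$ grows by at most $\eta\le1/16$ in a window. Then each trade in it has $|\xi_+|\le\sqrt\eta$ and $|\xi_-|\ge1-\sqrt\eta$. The time spent in $\{|\xi|\ge1\}$ is at most $\eta/4$. During the last $\ell$ units, it follows that $|\xi|\le1+\hat\omega(\eta)$, where $\hat\omega$ is the modulus of continuity of $\hat W$ in the window. Moreover, $\hat W$ moves by at least $1/2$ between consecutive trades. Their number is thus bounded by a finite random variable that depends only on the increments of $\hat W$ in the window. Consequently, there is $\eta=\eta(\kappa)>0$ such that, outside an event of probability $\kappa$, growth of at most $\eta$ makes the window good.

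Choose $M$ so that $[M_0,M]$ contains more than $(C_2+1)/(\kappa\eta)$ disjoint windows. By \eqref{eq:slack}, one of them has expected excess cost at most $\kappa\eta$. This window is deterministic, and it is good with probability at least $1-2\kappa-o(1)$.

The competitor uses the unit rule until the last $\ell$ units of that window. From then on, she waits until $|\xi'|=1+\kappa$, and trades to a point $\xi'_+\in[-2\kappa,2\kappa]$ that minimizes $\|\xi'_+-\xi\|$. If both investors trade at once, she moves second. Let $\tau$ be the time of her $(n+1)$-st such trade, capped by $\zeta$ and the end of the window.

Each of these cycles has mean length at most $2$. The cap therefore applies with probability at most $\kappa+o(1)$. In each cycle, the mean time spent in $\{|\xi'|\ge1\}$ is $\kappa^2$, and $\psi(\xi'_+)\le8\kappa^2$. Hence $\E[\Sigma'_\tau]\le C(n+1)\kappa^2\le C\kappa$.

Suppose that the window is good and the cap does not apply. Let $d:=\|\xi'-\xi\|\le1/2$. Just before a trade of the competitor, $\|\xi\|\le d+\kappa$, so the trade reduces $d$ to at most $(d-\kappa)^+$. The trades of the optimal investor raise $d$ by at most $\kappa/3$ in total. Thus $d\le\kappa/3$ from the competitor's $n$-th trade on.

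By symmetry, assume that her next trade occurs at $\xi'=1+\kappa$. By \eqref{eq:good}, $\xi$ is then within $\kappa/3$ of either $\kappa$ or $\kappa-1$. Since her previous trade, $\hat W$ has risen by at least $1-\kappa$, and it is at its running maximum. If the optimal investor has traded in the meantime, then $\xi\ge-\kappa/3$. If not, then $\xi\ge-1-\kappa/3+1-\kappa=-4\kappa/3$. In either case, the value near $\kappa-1$ is excluded. Hence $|\xi|\le2\kappa$, and the trade results in $\xi'_\tau=\xi_\tau$.

{\bf Step 3}. Inserting this competitor into \eqref{eq:key} gives
\begin{equation}\label{eq:final}
\frac{D^c(t,x')-D^c(t,x)}{c\lambda}+\E[\Sigma_\tau]\le\psi(\xi(t,x'))-\psi(\xi(t,x))+C\kappa+o(1).
\end{equation}
Let $\kappa\to0$, and exchange $x$ and $x'$. This proves the first claim.

Taking $x'=x$ in \eqref{eq:final} shows that the excess cost of the optimal investor on $[0,M_0]$ tends to zero in probability, for every $M_0$. Before her first trade, $\xi=\xi(t,x)+\hat W$. A trade before $|\xi|$ reaches $1-\kappa$ has excess cost at least $1-\psi(1-\kappa)>0$. Waiting for a time $\kappa$ after $|\xi|$ first reaches $[1,\infty)$ has excess cost at least four times the time spent in that set. This time dominates the time that a Brownian motion spends above its starting point during $[0,\kappa]$, which is positive almost surely. On $[0,M_0]$, both events therefore have probability tending to zero. Since $\kappa$ and $M_0$ are arbitrary, statement (3) of Theorem \ref{thm:strategy} follows.
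\end{proof}

\end{document}
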